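\documentclass[onecolumn,letter]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{pf}{\par\noindent{\it Proof: }}{\hfill$\square$\par\medskip}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\E{{\rm E}}
\def\bP{{\bf P}}\def\bQ{{\bf Q}}\def\bW{{\bf W}}\def\bV{{\bf V}}
\def\bC{{\bf C}}\def\bU{{\bf U}}\def\bN{{\bf N}}

\begin{document}
\title{Discrimination of two channels by one adaptive method:
simultaneous error exponents and exact simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hayashi proved that, at any one operating point, adaptive inputs do not improve the error exponent for discriminating two classical channels.
We treat all operating points together.
For arbitrary channels, we determine which convex trade-off curves between the two exponents (finite, and decreasing to zero) are attained by a single adaptive method.
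With $K$ inputs, a non-adaptive method can need $\Omega(K)$ times as many channel uses.
For channels with bounded log-likelihood ratios, we find the optimal rate at which one pair of channels exactly simulates adaptive access to another pair.
It is the minimum ratio of their R\'enyi divergences.
For such channels, this theorem implies Hayashi's four bounds and gives a necessary and sufficient condition for one method to attain all of them.
For positive definite quantum states, one-way and two-way LOCC have the same simulation rate and attain the same convex curves.
\end{abstract}

\begin{IEEEkeywords}
Channel discrimination, Adaptive method, Hoeffding bound, Han-Kobayashi bound, Blackwell order, R\'enyi divergence, LOCC
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} asymptotic difficulty of telling two distributions apart is described by the bounds of Stein, Chernoff \cite{Che}, Hoeffding \cite{Hoe,Bla} and Han-Kobayashi \cite{HK,NK}.
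Hayashi \cite{Hay} extended all four to two classical channels whose inputs may depend on earlier outputs.
Under regularity conditions, he showed that each bound is already attained by a non-adaptive method.
Results of this kind were later proved for classical-quantum channels \cite{WBHK,SHW}.
For general quantum channels, adaptivity can improve the Chernoff bound \cite{SHW} but not the Stein bound \cite{FFRS}, whose strong converse has recently been established \cite{GJL,WY,SS,ZW}.

In these results the operating point is fixed first, and the inputs are tuned to it.
For two distributions this order does not matter, because the same data serve every threshold.
For two channels it does matter.
Data may have to be collected before the prior or the loss is known, or they may be shared by users with different requirements.
The four bounds do not say what one data set can then achieve.
It is known from sequential testing that adaptivity can secure both relative entropies at once \cite{Che59,PV,NJ,LTT}.
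This concerns the two ends of the trade-off curve.

Our first result treats the whole curve, for arbitrary channels.
A convex curve is attained by one adaptive method exactly when its Legendre-type transform lies above the lower envelope of the cumulant generating functions of the inputs.
A non-adaptive method is limited to averages of these functions.
The resulting gain is of first order, and it can be proportional to the number of inputs.

Our second result strengthens Hayashi's theorem for channels with bounded log-likelihood ratios.
His theorem says that the R\'enyi divergences of the channels, maximized over the input, determine four exponents.
We show that they determine the pair of channels itself, up to exact interactive simulation at asymptotic rate one.
More generally, the optimal rate of simulating one pair by another is the minimum ratio of these divergences.
Since the simulation is exact, it transfers every protocol and every error criterion.
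In particular, one fixed i.i.d.\ experiment reproduces all adaptive methods while having almost the same four exponents.

For channels with one input, the rate formula is due to Mu, Pomatto, Strack and Tamuz \cite{MPST}; see also \cite{Jen,FFHT}.
Transformations between pairs of channels, including sequential ones, were formulated by Wang and Wilde \cite{WW}.
We use two known devices: the follow-the-regularized-leader rule of online learning \cite{Sha}, and a truncated Gaussian catalyst, which was used for stochastic dominance in \cite{MPST2}.
The additional idea here is to let the value of the catalyst select the next input.
To our knowledge, the adaptive statements are new.

As in \cite{Hay}, a measurement on a quantum state can be regarded as an input to a classical channel.
For positive definite states, we thus obtain the attainable convex curves and the simulation rate under one-way local operations and classical communication (LOCC).
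Two-way communication improves neither.
One-way communication enlarges the set of attainable curves whenever the states do not commute.

Section \ref{s2} collects facts on pairs of distributions.
Section \ref{s3} states the main results, Section \ref{s4} gives an example, and Section \ref{s5} treats quantum systems.
The proofs of the main results occupy Sections \ref{s6}, \ref{s7} and \ref{s8}.

\section{Discrimination and comparison of pairs of distributions}\label{s2}
All spaces are standard Borel, all maps are measurable, and logarithms are natural.
For a pair $\bP=(P,\overline P)$, consisting of a null and an alternative hypothesis, put
\[
\phi(s|\bP):=\log\int (dP)^{1-s}(d\overline P)^s .
\]
The pair is {\it nontrivial} if $P\ne\overline P$.
It is {\it bounded} by $L$ if the two distributions are equivalent and $\ell:=\log(d\overline P/dP)$ satisfies $|\ell|\le L$.
In that case $\phi$ is analytic on $\mathbb R$, $\phi(0)=\phi(1)=0$, and $0\le\phi''\le L^2$.
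For unbounded pairs we use only $0<s<1$.

Tests may be randomized.
We write $\alpha$ for the probability of wrongly rejecting $P$, and $\beta$ for that of wrongly accepting it.
For a function $g$ and $r>0$, define
\[
b_g(r):=\sup_{0\le s<1}\frac{-sr-g(s)}{1-s},\qquad
b_g^*(r):=\sup_{s\le0}\frac{-sr-g(s)}{1-s}.
\]
Take $cn+o(n)$ independent samples of a bounded pair on a finite set, and let $g=c\phi(\cdot|\bP)$.
Per unit of $n$, the Stein bound is $-g'(0)$ and the Chernoff bound is $-\min_{[0,1]}g$.
When $\beta$ has exponent at least $r$, the best exponents of $\alpha$ and of $1-\alpha$ are $b_g(r)$ and $b^*_g(r)$.
These are the Hoeffding and Han-Kobayashi bounds; see \cite[Sec.~II]{Hay}.

For a pair bounded by $L$, we arrange the R\'enyi divergences in one function:
\[
d(s|\bP):=\frac{|\phi(s|\bP)|}{\min\{|s|,|1-s|\}}
=\begin{cases}D_{1-s}(P\|\overline P)& s\le1/2,\\ D_s(\overline P\|P)& s\ge1/2.\end{cases}
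\]
It is extended continuously to $[-\infty,\infty]$.
Thus $d(0)$ and $d(1)$ are the two relative entropies, and $d(\pm\infty)=\mathop{\rm ess\,sup}(\pm\ell)$.
It is additive under products.
On each side of $1/2$ it is, up to sign, a difference quotient of $\phi$.
Hence it is $L^2$-Lipschitz on $\mathbb R$, and it is {\it V-shaped}: nonincreasing for $s\le1/2$ and nondecreasing for $s\ge1/2$.

\begin{lem}\label{l1}
Let $d_N$ and $d$ be V-shaped on $[-\infty,\infty]$, with $d$ finite, continuous and positive.
If $\varliminf_N d_N(s)\ge d(s)$ for all real $s\ne0,1$, then $\varliminf_N\inf_s d_N/d\ge1$.
If $\varlimsup_N d_N(s)\le d(s)$ for all $s\in[-\infty,\infty]\setminus\{0,1\}$, then $\varlimsup_N\sup_s d_N/d\le1$.
\end{lem}
\begin{pf}
Take a finite grid that contains $1/2$ and $\pm\infty$, avoids $0$ and $1$, and on whose cells $d$ varies by at most $\epsilon$.
On each cell, $d_N$ is bounded below by its value at the end nearer to $1/2$, and above by its value at the other end.
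Let $N\to\infty$ and then $\epsilon\to0$.
\end{pf}

We write $\bP\succeq\bQ$ when one Markov kernel maps $P$ to $Q$ and $\overline P$ to $\overline Q$.
This implies $|\phi(s|\bP)|\ge|\phi(s|\bQ)|$.
For a bounded pair, define
\[
\Gamma_{\bP}(t):=\min\{1,e^t\}-\E_P\min\{1,e^{t+\ell}\}.
\]
The subtracted term is the minimum of $\alpha+e^t\beta$ over all tests.
Blackwell's theorem for two hypotheses \cite{Bw} states that
\begin{equation}
\bP\succeq\bQ\iff\Gamma_{\bP}(t)\ge\Gamma_{\bQ}(t)\quad\text{for all }t\in\mathbb R.\label{bw}
\end{equation}
The kernel comes from a martingale coupling of the two likelihood ratios, so it can be chosen measurably in a parameter \cite{LV}.
This last point matters only when we simulate channels with uncountably many inputs.
The next lemma is a form of a computation in \cite{MPST}.

\begin{lem}\label{l2}
For a bounded pair, $0\le\Gamma_{\bP}\le1$, and $\Gamma_{\bP}(t)>0$ exactly when $-d(\infty|\bP)<t<d(-\infty|\bP)$.
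Moreover,
\begin{equation}
f(s|\bP):=\int e^{-st}\Gamma_{\bP}(t)\,dt=\frac{1-e^{\phi(s|\bP)}}{s(1-s)},\label{lap}
\end{equation}
where the right side is read as $d(s|\bP)$ at $s=0,1$.
For each real $s$, $f(s|\bP)$ is therefore a continuous, strictly increasing function of $d(s|\bP)$.
\end{lem}
\begin{pf}
Since $\E_Pe^\ell=1$, we have $\Gamma_{\bP}(t)=\E_P(e^{t+\ell}-1)_+$ for $t\le0$ and $\Gamma_{\bP}(t)=\E_P(1-e^{t+\ell})_+$ for $t\ge0$.
This gives the first claim.
For $0<s<1$, (\ref{lap}) follows from $\int e^{-st}\min\{1,e^{t+\ell}\}dt=e^{s\ell}/(s(1-s))$.
Both sides of (\ref{lap}) are entire in $s$.
\end{pf}

\section{Main results: One adaptive method}\label{s3}
Let $\bW=(W,\overline W)$ be a pair of channels with input set $\cal X$, and write $\bW_x=(W_x,\overline W_x)$.
We call $\bW$ nontrivial if some $\bW_x$ is nontrivial, and bounded if all $\bW_x$ are bounded by one constant.
A pair of distributions is regarded as a pair of channels with one input.
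Define
\[
\phi(s|\bW):=\begin{cases}\inf_x\phi(s|\bW_x)&0\le s\le1,\\ \sup_x\phi(s|\bW_x)&\text{otherwise},\end{cases}
\qquad d(s|\bW):=\sup_x d(s|\bW_x).
\]
Suppose that $\bW$ is bounded and nontrivial.
Then $d(\cdot|\bW)$ is V-shaped and positive.
It is continuous on $\mathbb R$ by the common Lipschitz bound, and at $\pm\infty$ because two suprema commute.
The function $\phi(\cdot|\bW)$ need not be convex on $[0,1]$.
We denote by $\hat\phi$ the function obtained on replacing it there by its lower convex envelope.

An {\it adaptive method} $\pi=\{\pi_n\}$ chooses each of $n$ inputs from the earlier inputs, the earlier outputs and private randomness.
The test is not part of the method.
Let $\bQ_{\pi_n}$ be the pair of distributions of the record $(x_1,y_1,\ldots,x_n,y_n)$.
The likelihood ratio depends only on this record, so it is immaterial whether the private randomness is recorded too.

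Conditioning on the past, one step at a time, gives
\begin{equation}
|\phi(s|\bQ_{\pi_n})|\le n|\phi(s|\bW)|,\label{chain}
\end{equation}
as in \cite[Sec.~VI]{Hay}.
Indeed, each factor $e^{s\ell}$ has a conditional expectation between $1$ and $e^{\phi(s|\bW)}$.
A method is {\it non-adaptive} if all inputs are drawn before any output is seen.
Then $e^{\phi(s|\bQ_{\pi_n})}=\E\exp\sum_i\phi(s|\bW_{x_i})$.
With $p_n$ the average distribution of the $n$ inputs, Jensen's inequality gives
\begin{equation}
\phi(s|\bQ_{\pi_n})\ge n\int\phi(s|\bW_x)\,p_n(dx),\qquad0<s<1.\label{na}
\end{equation}

For a fixed method $\pi$, consider all sequences of tests with $\varliminf\frac{-1}n\log\beta_n\ge r$, and put
\[
B_e(r|\pi):=\sup\varliminf_{n\to\infty}\frac{-1}n\log\alpha_n,\qquad
B_e^*(r|\pi):=\inf\varlimsup_{n\to\infty}\frac{-1}n\log(1-\alpha_n).
\]
For bounded $\bW$, Theorems 2 and 3 of \cite{Hay} give, for each $r>0$,
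\begin{equation}
B_e(r|\bW):=\sup_\pi B_e(r|\pi)=b_{\hat\phi}(r),\qquad
B_e^*(r|\bW):=\inf_\pi B^*_e(r|\pi)=b^*_{\hat\phi}(r).\label{hay}
\end{equation}
We may write $\hat\phi$ in place of $\phi(\cdot|\bW)$ here, because $b_g$ depends only on the affine minorants of $g$ on $[0,1]$.
In (\ref{hay}) the method may depend on $r$.
In the following simultaneous Hoeffding bound it may not.

\begin{thm}\label{T1}
Let $\bW$ be any pair of channels.
Let $g$ be continuous and convex on $[0,1]$, with $g(0),g(1)\ge0$.
There is an adaptive method $\pi$ with
\begin{equation}
B_e(r|\pi)\ge b_g(r)\quad\text{for all }r>0\label{att}
\end{equation}
if and only if
\begin{equation}
g(s)\ge\phi(s|\bW)\quad\text{for all }0<s<1.\label{cond}
\end{equation}
A non-adaptive method can satisfy (\ref{att}) only if $g(s)\ge\varlimsup_n\int\phi(s|\bW_x)p_n(dx)$ for all $0<s<1$.
\end{thm}

When (\ref{att}) holds, we say that $\pi$ {\it attains} $b_g$.
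The theorem covers every finite convex curve $b$ on $(0,\infty)$ that decreases to $0$.
Indeed, convex duality gives $b=b_g$ for $g(s)=-\inf_{r>0}\{(1-s)b(r)+sr\}$.

\begin{cor}\label{C1}
Let $\bW$ be bounded and nontrivial, and let $\Delta\ge0$.
One method satisfies $B_e(r|\pi)\ge B_e(r+\Delta|\bW)-\Delta$ for all $r>0$ if and only if
\[
\Delta\ge\max_{0\le s\le1}\bigl(\phi(s|\bW)-\hat\phi(s)\bigr).
\]
\end{cor}
\begin{pf}
Apply Theorem \ref{T1} to $g=\hat\phi+\Delta$, for which $b_g(r)=b_{\hat\phi}(r+\Delta)-\Delta$.
\end{pf}

Thus the loss in both exponents caused by not knowing the operating point is exactly the distance of $\phi(\cdot|\bW)$ from its convex envelope.

Next, let $\bV=(V,\overline V)$ be a second pair of channels.
An {\it $(n,m)$-simulator} is a randomized procedure that makes at most $n$ adaptive calls to an unknown channel, which is $W$ or $\overline W$.
It receives inputs $u_1,\ldots,u_m$ from a user, and must answer each before it sees the next.
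We require exactness.
For every adaptive user, the user's record must have the distribution produced by $V$ when the channel is $W$, and that produced by $\overline V$ when it is $\overline W$.
Let $m(n)$ be the largest possible $m$.

\begin{thm}\label{T2}
Let $\bW$ and $\bV$ be bounded and nontrivial. Then
\begin{equation}
\lim_{n\to\infty}\frac{m(n)}n=R(\bW\to\bV):=\min_{s\in[-\infty,\infty]}\frac{d(s|\bW)}{d(s|\bV)},\label{rate}
\end{equation}
and $m(n)\le nR(\bW\to\bV)$ for every $n$.
\end{thm}

In (\ref{rate}), the input of $\bW$ is optimized separately for each $s$, although one simulator has to serve all $s$.

\begin{cor}\label{C2}
Let $\bW$ be bounded and nontrivial, and let $\epsilon>0$.
There are a bounded pair $\bP$ on a finite set and a constant $c>0$ such that
\[
|c\phi(s|\bP)-\hat\phi(s)|\le\epsilon(1+|s|)\quad\text{for all }s\in\mathbb R,
\]
and such that, for all large $n$, $\lceil cn\rceil$ independent samples of $\bP$ exactly simulate $n$ adaptive uses of $\bW$.
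\end{cor}

For bounded channels, this contains the converse parts of all four bounds of \cite{Hay}.
Any adaptive method followed by a test becomes a test on the samples of $\bP$, to which the bounds of Section \ref{s2} apply.
As $\epsilon\to0$, the Chernoff, Hoeffding and Han-Kobayashi bounds of $c\phi(\cdot|\bP)$ tend to those of $\hat\phi$.
For the Stein bound, use $c\,d(0|\bP)\le c\,d(-\delta|\bP)\le d(-\delta|\bW)+2\epsilon/\delta$ for $0<\delta<1$, and let $\epsilon\to0$ and then $\delta\to0$.

Theorem \ref{T2} also shows that the Han-Kobayashi bound can be attained at all rates without any loss in the other exponents.

\begin{thm}\label{T3}
Let $\bW$ be bounded and nontrivial.
Let $g$ be convex on $[0,1]$, with $g(0)=g(1)=0$, and assume (\ref{cond}).
Then one adaptive method attains $b_g$ and also satisfies
\begin{equation}
B_e^*(r|\pi)=B_e^*(r|\bW)\quad\text{for all }r>0.\label{hk}
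\end{equation}
Consequently, one method attains the Stein bound, the Chernoff bound, and the Hoeffding and Han-Kobayashi bounds at every rate if and only if $\phi(\cdot|\bW)$ is convex on $[0,1]$.
\end{thm}

\section{Simple example}\label{s4}
With $K$ inputs, adaptivity gains at most a factor $K$.
Indeed, using all inputs equally often attains $b_{g/K}$ whenever (\ref{cond}) holds.
For bounded pairs it also gives the simulation rate $R(\bW\to\bV)/K$, by Theorem \ref{T2} applied to $\bigotimes_x\bW_x$.
We show that this order is reached with three output letters.

For $j=1,\ldots,K$, input $j$ produces a bit with probability $2^{-j}$, and an erasure otherwise.
The bit names the true hypothesis with probability $1/(1+e^{-4^j})$.
Then
\[
h_j(s):=|1-e^{\phi(s|\bW_j)}|=2^{-j}\,\frac{|1-e^{-s4^j}|\,|1-e^{-(1-s)4^j}|}{1+e^{-4^j}}=h_j(1-s).
\]
For $0<s\le1/2$, $h_j(s)$ lies between $1/2$ and $1$ times $\min\{s2^j,2^{-j}\}$.
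For $s<0$, it lies between $1/2$ and $1$ times $2^{-j}(e^{|s|4^j}-1)$, which at least doubles with $j$.
Summing geometric series gives $\sum_jh_j(s)\le8\max_jh_j(s)$ for all $s$.

Let $\bP$ be the pair that, for each $j$, with probability $2^{-j}/8$ shows $j$ together with a bit of the $j$-th kind.
With the remaining probability it shows an erasure.
Then $|1-e^{\phi(s|\bP)}|=\frac18\sum_jh_j(s)$, and so $|\phi(s|\bP)|\le|\phi(s|\bW)|$ for all $s$.
Therefore $R(\bW\to\bP)\ge1$, and one adaptive method attains the whole Hoeffding curve of $\bP$.

At $s_i=4^{-i}$, $1\le i\le K$, we have $|\phi(s_i|\bW_j)|\le2h_j(s_i)\le2\cdot2^{-i-|i-j|}$ and $|\phi(s_i|\bP)|\ge2^{-i}/16$.
Hence
\[
\sum_{i=1}^K\frac{\phi(s_i|\bW_j)}{\phi(s_i|\bP)}\le96\quad\text{for every }j.
\]
Average this over $p_n$.
By (\ref{na}) and Theorem \ref{T1}, a non-adaptive method can simulate $\bP$ at rate $c$, or attain $b_{c\phi(\cdot|\bP)}$, only if $c\le96/K$.

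\section{Application to quantum state discrimination}\label{s5}
Let $\rho\ne\sigma$ be positive definite states on a finite-dimensional system.
Take the POVMs $M$ with finitely many outcomes as inputs, and put $W_M(y)=\Tr\rho M_y$ and $\overline W_M(y)=\Tr\sigma M_y$.
This pair $\bW$ is bounded and nontrivial, and $d(\cdot|\bW)$ consists of the measured R\'enyi divergences.
Adaptive methods are one-way LOCC measurements on the $n$ copies.
Two-way LOCC may also return to a copy that has been partly measured.
Protocols in this section have finitely many steps, each with finitely many outcomes, and may use arbitrary classical randomness.
Tests are applied to the classical record.

\begin{thm}\label{T4}
Let $\rho$, $\sigma$ and $\bW$ be as above.
\begin{enumerate}
\item For both one-way and two-way LOCC, the optimal rate of simulating a bounded nontrivial $\bV$ is $R(\bW\to\bV)$.
For both classes, and for $g$ as in Theorem \ref{T1}, the curve $b_g$ is attainable exactly when (\ref{cond}) holds.
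\item If $\rho\sigma\ne\sigma\rho$, then one of these attainable curves is attained by no non-adaptive method.
\item Every commuting pair of distinct positive definite qubit states has a neighborhood in which $\phi(\cdot|\bW)$ is convex on $[0,1]$.
For the non-commuting pairs in it, one one-way LOCC method attains all the one-way bounds, and no non-adaptive method does.
\end{enumerate}
\end{thm}
\begin{pf}
1) The direct parts are Theorems \ref{T1} and \ref{T2}.
The converse proofs in Sections \ref{s6} and \ref{s7} use the method only through (\ref{chain}), so it suffices to extend (\ref{chain}) to two-way LOCC.
We may condition on the classical randomness.
For $0<s<1$ and positive semidefinite $A,B$, put
\[
F(A,B):=\inf_M\sum_y(\Tr AM_y)^{1-s}(\Tr BM_y)^s.
\]
An instrument $\{{\cal E}_y\}$ followed by measurements is a measurement, so $\sum_yF({\cal E}_y(A),{\cal E}_y(B))\ge F(A,B)$.
On each branch of the protocol, the two unnormalized states are products $\bigotimes_iA_i$ and $\bigotimes_iB_i$.
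Hence the sum of $\prod_iF(A_i,B_i)$ over the branches never decreases.
It starts at $e^{n\phi(s|\bW)}$.
Since $F(A,B)\le(\Tr A)^{1-s}(\Tr B)^s$, its final value is at most $e^{\phi(s|\bQ)}$, where $\bQ$ is the pair of distributions of the record.
For $s\notin[0,1]$, replace the infimum by a supremum and reverse the inequalities.

2) Put $D=d(0|\bW)$ and $D'=d(1|\bW)$, and let $\bW$ be bounded by $L$.
The function $\phi(\cdot|\bW)$ is continuous and negative on $(0,1)$.
It lies below both $q_0(s)=-sD+L^2s^2/2$ and $q_1(s)=-(1-s)D'+L^2(1-s)^2/2$.
Let $g$ follow $q_0$ from $0$ until it reaches the level $-\eta$, then stay constant, and finally follow $q_1$ up to $s=1$.
For small $\eta>0$, $g$ is convex and satisfies (\ref{cond}).

Suppose that a non-adaptive method attains $b_g$.
Combine Theorem \ref{T1} with $\phi(s|\bW_M)\ge-s\,d(0|\bW_M)$ and let $s\to0$.
This gives $\int d(0|\bW_M)p_n(dM)\to D$, and in the same way $\int d(1|\bW_M)p_n(dM)\to D'$.
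So there is a sequence of POVMs along which both $d(0|\bW_M)\to D$ and $d(1|\bW_M)\to D'$.

With $t_y=W_M(y)/\overline W_M(y)$, pass to a subsequence along which $\sum_yt_yM_y\to\omega>0$ and $\sum_y(\log t_y)M_y\to H$.
Then $\Tr\sigma\omega=1$ and $\Tr\rho H=D$.
The operator Jensen inequality gives $H\le\log\omega$.
By \cite[Lemma 1 and Theorem 2]{BFT},
\[
D=\max_{X>0}\{\Tr\rho\log X+1-\Tr\sigma X\}.
\]
Hence $\omega$ is a maximizer, and $H=\log\omega$ because $\rho>0$.
The same argument with $\rho$ and $\sigma$ exchanged shows that $e^{-H}=\omega^{-1}$ is a maximizer for $D'$.

Work in an eigenbasis of $\omega$, with eigenvalues $\omega_i$.
Let $\Lambda_{ij}$ be the logarithmic mean of $\omega_i$ and $\omega_j$.
The two stationarity conditions read
\[
\sigma_{ij}=\rho_{ij}/\Lambda_{ij},\qquad\rho_{ij}=\omega_i\omega_j\sigma_{ij}/\Lambda_{ij}.
\]
If $\omega_i\ne\omega_j$, then $\Lambda_{ij}^2>\omega_i\omega_j$, so both entries vanish.
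On each eigenspace of $\omega$, $\rho$ and $\sigma$ are proportional.
Thus they commute.

3) By \cite[Theorem 4]{BFT}, the infimum defining $\phi(s|\bW)$ is attained by a rank-one projective measurement.
For a qubit, such a measurement is given by a unit vector $\pm v\in\mathbb R^3$.
The function $f(s|\bW_v)$ in (\ref{lap}) is smooth in $(s,v,\rho,\sigma)$, including at $s=0,1$.
For diagonal states it depends on $v$ only through $v_3$.
It is even and convex in $v_3$, being an $f$-divergence of two distributions that are affine in $v_3$.
It vanishes at $v_3=0$ and is positive at $v_3=1$.
Its maximum over the sphere is therefore attained only at the poles, and is nondegenerate.

By the implicit function theorem and the compactness of $[0,1]$, $\max_vf$ is smooth in $(s,\rho,\sigma)$ near the given pair.
So is $\phi(s|\bW)=\log(1-s(1-s)\max_vf)$.
Its second derivative in $s$ is positive on $[0,1]$ at the commuting pair, and hence nearby.
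Theorem \ref{T3} and part 2) give the last claim.
\end{pf}

The rate formula extends to collective operations and classical-quantum channels.
For $a\ge1/2$, let $\widetilde Q_a(\rho\|\sigma)=\Tr(\sigma^{\frac{1-a}{2a}}\rho\,\sigma^{\frac{1-a}{2a}})^a$ and $\widetilde D_a=\frac1{a-1}\log\widetilde Q_a$.
For positive definite states, this sandwiched divergence extends to a continuous nondecreasing function of $a\in[1/2,\infty]$ \cite{MDSFT}.
It satisfies data processing \cite{FL}.
For finite $a\ne1$, it is the limit of $1/k$ times the measured R\'enyi divergence of $k$ copies \cite{MO,HT}.

\begin{cor}
Let $x\mapsto\rho_x$ and $x\mapsto\sigma_x$ be distinct channels with finitely many inputs and positive definite finite-dimensional outputs.
Put $\tilde d(s)=\max_x\widetilde D_{1-s}(\rho_x\|\sigma_x)$ for $s\le1/2$, and $\tilde d(s)=\max_x\widetilde D_s(\sigma_x\|\rho_x)$ for $s\ge1/2$.
With finite-dimensional quantum memory of unrestricted size, the optimal rate of simulating a bounded nontrivial classical pair $\bV$ is $\min_s\tilde d(s)/d(s|\bV)$.
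\end{cor}
\begin{pf}
Regard $k$ calls with one input, followed by a joint measurement, as one use of a classical pair $\bW^{(k)}$.
Theorem \ref{T2}, together with Lemma \ref{l1} for $d(\cdot|\bW^{(k)})/k$, gives the direct part.

The converse is the amortization argument of \cite{WBHK}.
A call maps $\bigoplus_xA_x$ to $\bigoplus_xA_x\otimes\rho_x$, and similarly under the alternative.
Since $\widetilde Q_a$ is additive over blocks and multiplicative over products, the divergence indexed by $s$ grows by at most $\tilde d(s)$ in a call.
Other operations do not increase it.
Hence $m\,d(s|\bV)\le n\tilde d(s)$.
\end{pf}

\section{Proof of the simultaneous Hoeffding bound: Theorem \ref{T1}}\label{s6}
We first show that (\ref{att}) is equivalent to
\begin{equation}
\varlimsup_{n\to\infty}\frac1n\phi(s|\bQ_{\pi_n})\le g(s)\quad\text{for all }0<s<1.\label{mgf}
\end{equation}

Assume (\ref{mgf}) and fix $s$.
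The likelihood ratio test with threshold $e^{n\lambda}$ satisfies
\[
\alpha_n\le e^{-sn\lambda+\phi(s|\bQ_{\pi_n})},\qquad\beta_n\le e^{(1-s)n\lambda+\phi(s|\bQ_{\pi_n})}.
\]
The choice $\lambda=-(r+g(s))/(1-s)$ gives $B_e(r|\pi)\ge(-sr-g(s))/(1-s)$.
The term $s=0$ of $b_g$ is at most zero, so (\ref{att}) follows.

Conversely, assume (\ref{att}).
Fix $s\in(0,1)$ and $\delta>0$.
Put $r_i=i\delta$ and $a_i=(-sr_i-g(s))/(1-s)$, and choose $J\ge1$ with $sr_J\ge-g(s)$.
For large $n$ and $1\le i\le J$, there are tests whose errors satisfy $\alpha^{(i)}\le e^{-n(a_i-\delta)}$ and $\beta^{(i)}\le e^{-n(r_i-\delta)}$.
Append their randomness to the record, and let $A_i$ be the set on which test $i$ accepts $W$.
Let $A_0$ be the whole space, and $\beta^{(0)}=1$.
The sets $A_{i-1}\setminus A_i$ and $A_J$ cover the space.
H\"older's inequality on each of them gives
\[
e^{\phi(s|\bQ_{\pi_n})}\le\sum_{i=1}^J(\alpha^{(i)})^{1-s}(\beta^{(i-1)})^s+(\beta^{(J)})^s\le(J+1)e^{n(g(s)+2\delta)}.
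\]
This proves (\ref{mgf}).
Together with (\ref{chain}) and (\ref{na}), it gives both necessary conditions in the theorem.

It remains to construct a method satisfying (\ref{mgf}) under (\ref{cond}).
Fix $\delta>0$.
By a {\it probe} we mean an input, followed by a finite quantization of the output, which is then replaced by a uniform symbol with a small positive probability.
A probe yields a bounded pair.
R\'enyi divergences are suprema over finite quantizations \cite[Theorem 2]{EH}.
So for each $s\in(0,1)$, some probe has $\phi(s)<g(s)+\delta$.
At $s=0,1$, every probe has this property.
By continuity and compactness, finitely many probes suffice for all $s\in[0,1]$.
Let $\bP_s$ be the first of them that is suitable for $s$, and let $L$ be their common bound.
By piecewise linear interpolation, choose a convex $g_\delta$ with $g+\delta\le g_\delta\le g+2\delta$, and let $G$ be its Lipschitz constant.

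Let $Z_t=\ell_1+\cdots+\ell_t$ be the log-likelihood ratio of the first $t$ probe outputs.
Define
\[
\Psi_t:=\max_{0\le s\le1}\{sZ_t-tg_\delta(s)-\sqrt n\,s^2\},
\]
and let $s_t$ be the unique maximizer.
At step $t+1$, the method uses the probe $\bP_{s_t}$.
By strong concavity, the expression in braces is at most $\Psi_t-\sqrt n(s-s_t)^2$.
Therefore
\begin{align*}
\Psi_{t+1}&\le\Psi_t+\max_{0\le s\le1}\{s\ell_{t+1}-g_\delta(s)-\sqrt n(s-s_t)^2\}\\
&\le\Psi_t+s_t\ell_{t+1}-g_\delta(s_t)+\frac{(L+G)^2}{4\sqrt n}.
\end{align*}
Under $W$, the conditional expectation of $e^{s_t\ell_{t+1}-g_\delta(s_t)}$ is at most one.
Since $\Psi_0=0$, we get $\E e^{\Psi_n}\le e^{(L+G)^2\sqrt n/4}$.
Also $sZ_n\le\Psi_n+ng_\delta(s)+\sqrt n$ for every $s\in[0,1]$.
By data processing,
\[
\phi(s|\bQ_{\pi_n})\le\log\E e^{sZ_n}\le n(g(s)+2\delta)+\Bigl(1+\frac{(L+G)^2}4\Bigr)\sqrt n
\]
for all $s\in(0,1)$ at once.
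Letting $\delta$ tend to zero slowly with $n$ gives (\ref{mgf}).

\section{Proof of the simulation rate: Theorem \ref{T2}}\label{s7}
For the converse, let the user repeat one input $u$.
The user's record is then $\bV_u^{\otimes m}$, and it is produced from the record of an adaptive method on $\bW$.
By (\ref{chain}), $m|\phi(s|\bV_u)|\le n|\phi(s|\bW)|$ for all $s$.
Taking the supremum over $u$ and using continuity gives $m\le nR(\bW\to\bV)$.

For the direct part, the simulator keeps a private sample of an auxiliary pair, which it restores after each block.
For $S>0$ and $0<\epsilon\le1$, let $\bC$ be the pair on $\{z:|\epsilon z|\le S\}$ with densities
\[
c(z)\propto e^{-z/2-\epsilon z^2/2},\qquad\overline c(z)=c(-z)=e^zc(z).
\]
Its log-likelihood ratio is $z$.
Near a point $z$, the density $c$ decays at the exponential rate $\theta(z):=\frac12+\epsilon z$.
For a family of pairs $\{\bP_\theta\}$, let $\bC\ltimes\bP$ be the pair obtained by observing $z$ and then a sample of $\bP_{\theta(z)}$.

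Call a family $\{\bP_\theta\}_{\theta\in[-\infty,\infty]}$ {\it regular} if it is uniformly bounded, is continuous in total variation, and is constant on $[S_0,\infty]$ and on $[-\infty,-S_0]$ for some finite $S_0>0$.
The following lemma is the main step.
It requires the pair with index $\theta$ to be better only at the single order $\theta$.

\begin{lem}\label{l3}
Let $\{\bP_\theta\}$ and $\{\bQ^u_\theta\}$ be regular families, with the bound, the modulus of continuity and $S_0$ independent of the index $u$.
Assume that
\begin{equation}
d(\theta|\bP_\theta)>\sup_ud(\theta|\bQ^u_\theta)\quad\text{for all }\theta\in[-\infty,\infty].\label{strict}
\end{equation}
Then there are $S_*$ and $\epsilon_*>0$ such that $\bC\ltimes\bP\succeq\bC\ltimes\bQ^u$ for all $u$, all $S\ge S_*$ and all $\epsilon\le\epsilon_*$.
\end{lem}
\begin{pf}
Let $L$ be the common bound, and put $\Delta_\theta=\Gamma_{\bP_\theta}-\Gamma_{\bQ_\theta^u}$.
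This function is supported in $[-L,L]$ and satisfies $|\Delta_\theta|\le1$.
It is continuous in $\theta$ in the supremum norm, uniformly in $u$, because $\min(\alpha+e^t\beta)$ is Lipschitz in total variation for $|t|\le L$.
The definition of $\Gamma$ gives
\[
\Gamma_{\bC\ltimes\bP}(t)-\Gamma_{\bC\ltimes\bQ^u}(t)=\int c(z)\Delta_{\theta(z)}(t+z)\,dz.
\]
Substitute $\tau=t+z$ and $s=\theta(-t)$.
The right side becomes a positive multiple of
\[
I(s):=\int_{-L}^Le^{-s\tau-\epsilon\tau^2/2}\,{\bf1}\{|s+\epsilon\tau-\tfrac12|\le S\}\,\Delta_{s+\epsilon\tau}(\tau)\,d\tau.
\]
By (\ref{bw}), it suffices to prove $I(s)\ge0$ for all real $s$.

First let $s\ge S_0+L+1$.
Then $\Delta_{s+\epsilon\tau}=\Delta_\infty$, and the indicator has the form ${\bf1}\{\tau\le\tau_0\}$.
By (\ref{strict}), we can choose $a''$ with
\[
a:=d(\infty|\bP_\infty)>a''>a':=\sup_ud(\infty|\bQ^u_\infty).
\]
By Lemma \ref{l2}, $\Delta_\infty(\tau)=\Gamma_{\bP_\infty}(\tau)\ge0$ for $\tau\le-a'$.
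So $I(s)\ge0$ if $\tau_0\le-a'$.
Otherwise,
\[
I(s)\ge e^{sa''-L^2/2}\int_{-a}^{-a''}\Gamma_{\bP_\infty}(\tau)\,d\tau-2Le^{sa'}.
\]
The integral is positive by Lemma \ref{l2}.
Hence $I(s)\ge0$ for $s\ge S_1$, where $S_1$ does not depend on $S$, $\epsilon$ or $u$.
The same argument at the right end of the supports, with (\ref{strict}) at $-\infty$, covers $s\le-S_1$ after $S_1$ is enlarged.

Now take $S\ge S_*:=S_1+L+1$ and $|s|\le S_1$.
The indicator then equals one.
As $\epsilon\to0$,
\[
I(s)\to f(s|\bP_s)-f(s|\bQ_s^u)
\]
uniformly in $s$ and $u$.
The infimum of this limit over $u$ is continuous in $s$, and it is positive by (\ref{strict}) and Lemma \ref{l2}.
It has a positive minimum on $[-S_1,S_1]$, so $I(s)>0$ there for small $\epsilon$.
\end{pf}

For a finitely supported distribution $p$ on the inputs, let $\bW_p$ be the pair obtained by drawing $x$ from $p$ and recording $x$ and the output.

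\begin{lem}\label{l4}
Let $\bW$ be bounded and $\eta>0$.
There are distributions $p_\theta$ on one finite set of inputs such that $\{\bW_{p_\theta}\}$ is regular and
\[
d(\theta|\bW)-\eta<d(\theta|\bW_{p_\theta})\le d(\theta|\bW)\quad\text{for all }\theta\in[-\infty,\infty].
\]
\end{lem}
\begin{pf}
Call $x$ good at $\theta$ if $d(\theta|\bW_x)>d(\theta|\bW)-\eta$.
Every $\theta$ has a good input, and by continuity that input is good in a neighborhood of $\theta$.
So $[-\infty,\infty]$ is covered by two half-lines and finitely many bounded open intervals, each with an input that is good throughout.
Let $p_\theta$ be given by a continuous partition of unity subordinate to this cover.
It is constant near $+\infty$ and near $-\infty$.

For real $\theta$, $f(\theta|\bW_p)$ is linear in $p$.
By Lemma \ref{l2}, $d(\theta|\bW_p)$ lies between the minimum and the maximum of $d(\theta|\bW_x)$ over the support of $p$.
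At $\theta=\pm\infty$, $p_\theta$ is a point mass at a good input.
\end{pf}

We now construct the simulator.
Take positive integers $k,l$ with $l/k<R(\bW\to\bV)$.
Choose $\eta>0$ so that
\begin{equation}
k\bigl(d(\theta|\bW)-\eta\bigr)>l\bigl(d(\theta|\bV)+\eta\bigr)\quad\text{for all }\theta.\label{slack}
\end{equation}
Apply Lemma \ref{l4} to $\bW$ with accuracy $\eta$, and put $\bP_\theta=\bW_{p_\theta}^{\otimes k}$.

Let $\bN$ be a nontrivial binary pair bounded by $\eta$.
Apply Lemma \ref{l4} to $\bV$ with accuracy $d(\frac12|\bN)$, obtaining $q_\theta$, and put $\bU_\theta=\bV_{q_\theta}\otimes\bN$.
Then
\begin{equation}
d(\theta|\bV)<d(\theta|\bU_\theta)\le d(\theta|\bV)+\eta.\label{U}
\end{equation}

By (\ref{slack}) and (\ref{U}), Lemma \ref{l3} applies to $\bP_\theta$ against $\bU_\theta^{\otimes l}$.
For each $1\le j\le l$, it also applies to $\bU_\theta^{\otimes j}$ against $\bU_\theta^{\otimes(j-1)}\otimes\bV_u$.
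The required uniformity in $u$ holds because tensoring with $\bV_u$ does not change total variation distances.
Fix $S$ and $\epsilon$ suitable for these $l+1$ comparisons.
With $\bC_j:=\bC\ltimes\bU^{\otimes j}$ and $\bC_0=\bC$, we obtain
\begin{equation}
\bC_0\ltimes\bP\succeq\bC_l,\qquad
\bC_j\succeq\bC_{j-1}\otimes\bV_u\quad\text{for all $u$ and }1\le j\le l.\label{cycle}
\end{equation}

Suppose that the simulator holds a sample $z$ of $\bC_0$.
It makes $k$ calls with inputs drawn independently from $p_{\theta(z)}$.
By the first relation in (\ref{cycle}), it converts the result into a sample of $\bC_l$.
Whenever it holds a sample of $\bC_j$ with $j\ge1$ and receives an input $u$, it applies the kernel of the second relation.
It returns the $\bV_u$ component and keeps the $\bC_{j-1}$ component.

Under each hypothesis, the held sample has the stated distribution and is independent of everything the user has seen or chosen.
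This follows by induction: the next input is independent of the held sample, and the right side of the second relation is a product whose first factor does not depend on $u$.
Hence every answer has exactly the required conditional distribution.
After $l$ answers, the simulator again holds a sample of $\bC_0$.

It remains to produce the first sample.
The pair $\bC$ is bounded by $L_0=S/\epsilon$.
Among distributions on $[e^{-L_0},e^{L_0}]$ with mean one, the distribution on the two end points maximizes the expectation of every convex function.
By (\ref{bw}), $\bC$ is therefore dominated by the symmetric binary pair with error probability $\delta=1/(1+e^{L_0})$.
For that pair, the minimum of $\alpha+e^t\beta$ is $\min\{1,e^t,\delta(1+e^t)\}$.
A fixed number $n_0$ of samples of a nontrivial $\bW_x$ admits a test with both errors at most $\delta$.
Hence $\bW_x^{\otimes n_0}\succeq\bC$, again by (\ref{bw}).

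Thus $n_0+k\lceil m/l\rceil$ calls suffice for $m$ answers.
Letting $l/k$ increase to $R(\bW\to\bV)$ proves (\ref{rate}).

\section{Proof of Corollary \ref{C2} and of the simultaneous Han-Kobayashi bound: Theorem \ref{T3}}\label{s8}
Both proofs apply Theorem \ref{T2} to pairs that approximate a given convex function.

\begin{lem}\label{l5}
Let $g$ be convex and Lipschitz on $\mathbb R$, with $g(0)=g(1)=0$.
There are bounded pairs $\bP_N$ on finite sets such that
\[
\sup_{s\in\mathbb R}\frac{|N^{-1}\phi(s|\bP_N)-g(s)|}{1+|s|}\to0.
\]
\end{lem}
\begin{pf}
Enumerate the rationals, and let $l_i$ be a supporting line of $g$ at the $i$-th one.
Then $(g-\max_{i\le N}l_i)/(1+|s|)$ tends to zero uniformly.
On compact sets this follows from the Lipschitz property.
In the tails it follows because the slopes of the $l_i$ approach the two limiting slopes of $g$.

The function $g_N=N^{-1}\log\sum_{i\le N}e^{Nl_i}$ differs from $\max_{i\le N}l_i$ by at most $N^{-1}\log N$.
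Subtract from $g_N$ the affine function that agrees with it at $0$ and $1$.
The coefficients of this affine function tend to zero.
The result has the form $N^{-1}\log\sum_iP(i)^{1-s}\overline P(i)^s$ with positive $P(i)$ and $\overline P(i)$.
It vanishes at $0$ and $1$, so $P$ and $\overline P$ are probability distributions.
\end{pf}

Let $g$ be convex on $[0,1]$, with $g(0)=g(1)=0$ and $g\ge\hat\phi$.
Extend it by $\phi(\cdot|\bW)$ outside $[0,1]$.
The extension is convex on each of the three intervals.
The lines $-s\,d(0|\bW)$ and $(s-1)d(1|\bW)$ support it at $0$ and $1$.
So it is convex on $\mathbb R$, and it is Lipschitz because $\bW$ is bounded.
Lemma \ref{l5} supplies pairs $\bP_N$, which are nontrivial for large $N$.
They satisfy
\[
N^{-1}d(s|\bP_N)\to\frac{|g(s)|}{\min\{|s|,|1-s|\}}\quad\text{for }s\in[-\infty,\infty]\setminus\{0,1\},
\]
where the right side is understood as a limit at $\pm\infty$.

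For Corollary \ref{C2}, take $g=\hat\phi$.
Then $|g|\ge|\phi(\cdot|\bW)|$, and Lemma \ref{l1} gives $R(\bP_N\to\bW)\ge N(1-o(1))$.
Choose $c_N>1/R(\bP_N\to\bW)$ with $Nc_N\to1$.
By Theorem \ref{T2}, $\bP=\bP_N$ and $c=c_N$ have the required properties when $N$ is large.

For Theorem \ref{T3}, take the given $g$.
Then $|g|\le|\phi(\cdot|\bW)|$, and Lemma \ref{l1} gives $R(\bW\to\bP_N)\ge(1-o(1))/N$.
Choose $c_N<R(\bW\to\bP_N)$ with $Nc_N\to1$.
By Theorem \ref{T2}, an adaptive method $\pi^{(N)}$ produces $\lfloor c_Nn\rfloor$ independent samples of $\bP_N$ from $n$ calls, for all large $n$.
With $\psi_N=c_N\phi(\cdot|\bP_N)$, the bounds of Section \ref{s2} give, for all $r>0$,
\[
B_e(r|\pi^{(N)})\ge b_{\psi_N}(r),\qquad B^*_e(r|\pi^{(N)})\le b^*_{\psi_N}(r).
\]
Lemma \ref{l5} implies $\varliminf_Nb_{\psi_N}(r)\ge b_g(r)$ and $b^*_{\psi_N}(r)\to b^*_{\hat\phi}(r)$.

Choose $n_1<n_2<\cdots$ as follows.
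For $n\ge n_N$ and each of the first $N$ positive rationals $r$, the method $\pi^{(N)}_n$ must admit tests that realize these exponents, and the constraint on $\beta_n$, to within $1/N$.
Let $\pi_n=\pi_n^{(N)}$ for $n_N\le n<n_{N+1}$.
Then $B_e(r|\pi)\ge b_g(r)$ and $B_e^*(r|\pi)\le b^*_{\hat\phi}(r)$ for all rational $r>0$.
A test that is admissible for a rate is admissible for every smaller rate, and both curves are continuous on $(0,\infty)$.
So the inequalities hold for all $r>0$.
With (\ref{hay}), this proves (\ref{hk}).

Finally, suppose that $\phi(\cdot|\bW)$ is convex on $[0,1]$, and take it as $g$.
The method attains the Hoeffding and Han-Kobayashi bounds at all rates.
It attains the Stein bound because $b_g(r)>0$ for $r<d(0|\bW)$.
It attains the Chernoff bound $C$ because $b_g(C)=C$.
If $\phi(\cdot|\bW)$ is not convex, Corollary \ref{C1} with $\Delta=0$ shows that no method attains the Hoeffding bound at all rates.

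\section{Concluding remarks and future study}
Adaptivity does not help at one operating point, but it can give an arbitrarily large first-order gain when one data set must serve all operating points.
For bounded channels, both facts follow from the exact simulation rate (\ref{rate}).

Several questions are not settled here.
Theorem \ref{T1} concerns convex curves, and it does not describe which finite sets of operating points can be attained together.
For the same reason, Theorem \ref{T4} makes no claim about two-way LOCC at a single operating point.
Theorem \ref{T2} needs bounded log-likelihood ratios, which excludes Gaussian channels and outputs that are possible under only one hypothesis.
Its proof also relies on the criterion (\ref{bw}), so three or more hypotheses would require another argument.

\end{document}
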